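# Slope-Adaptive Generalization Bounds for Multi-Dimensional Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for multi-dimensional classification (MDC) charge every predictor the global $\ell_\infty$ Lipschitz constant $\mu$ of the loss. For $q$ dimensions, $k$ classes per dimension, $n$ examples and norm bound $B$, the bound of Anonymous (2026) has order $\mu B\log(nqk)\log n/\sqrt n$. We replace $\mu$ by the slope $\kappa$ of the loss at the predictor's own scores. For every convex loss, uniformly over the class, the complexity term becomes

$$B\sqrt{\frac{\log(eqk)\,\mathbb E\kappa^2+\operatorname{Ent}(\kappa^2)}{n}} .$$

This needs neither a global Lipschitz constant nor smoothness, and contains no logarithm of $n$. A lower bound shows that the expression is optimal for every finitely supported distribution of slopes, up to absolute constants. For nonconvex losses the same upper bound holds with $\log(en)\log(eqk)$ in place of $\log(eqk)$.

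## 1 Introduction

Many prediction tasks attach several categorical attributes to one object, such as the topic, language and register of a document. Multi-dimensional classification models this by predicting $q$ class variables at once, each with up to $k$ values. A predictor then produces $K=qk$ scores, and a useful guarantee has to grow slowly with $K$.

Anonymous (2026, Theorem 20) obtains such a guarantee from the $\ell_\infty$ Lipschitz continuity of the loss. That constant describes the steepest point of the loss, whereas a trained predictor may place most examples where the loss is flat. Existing refinements exploit flatness when a small loss forces a small slope (Srebro et al., 2010; Reeve & Kabán, 2020). They give no such gain for the hinge loss, and they retain several logarithms of $n$. This raises a question:

*Can the Lipschitz constant be replaced by the slopes that a predictor actually encounters, and what is the right way to average them?*

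We show that it can, and that for convex losses the right average is of $L^2\log L$ type. There are two difficulties. *First*, the set of examples with large slope changes with the predictor, so it cannot be fixed before taking the supremum. *Second*, covering-number arguments pay for each of about $\log n$ scales. We address both with one sequence of partitions whose errors, summed over all scales, have an exponential tail in every direction.

Our contributions are:

- A vector-contraction inequality and a uniform bound in terms of the slope distribution (Lemma 6 and Theorem 8).
- In the worst case, an improvement of the factor $\log(nK)\log n$ to $\sqrt{\log n\log K}$ for all Lipschitz losses, and to $\sqrt{\log K}$ for convex ones (Corollary 9).
- A matching lower bound for convex losses at each slope distribution (Theorem 11).
- Consequences for standard MDC losses, including a bound computable from training gradients (Section 5).

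## 2 Preliminaries

Let $D=(z_1,\dots,z_n)$, $z_i=(x_i,y_i)$, be drawn i.i.d. from a distribution $P$ on $\mathcal X\times[k]^q$, where $k\ge2$. Write $P_n$ for the empirical measure and $\nu g=\int g\,d\nu$. The letters $C,c,C_0,C_1$ denote positive absolute constants, which we do not optimize. Suprema are assumed measurable and risks finite. For $\delta\in(0,1)$, put $\tau=\log(10/\delta)$.

### 2.1 Multi-Dimensional Classification

Class $s$ of dimension $j$ receives the score $h^j_s(x)=\langle w^j_s,\phi^j_s(x)\rangle$, where the $\phi^j_s$ are fixed maps into a Hilbert space. We index the pairs $(j,s)$ by $a\in[K]$, collect the weights in $W$, and write $h_W(x)\in\mathbb R^K$ for the scores.

**Assumption 1.** $\|\phi_a(x)\|\le A$ for all $a,x$, and $W$ ranges over $\mathcal W=\{W:\sum_a\|w_a\|^2\le\Lambda^2\}$. We put $B=\Lambda A$.

**Remark 2 (The constraint must be joint).** Anonymous (2026) bounds each $\|w_a\|$ separately, but inequality (12) of that paper takes the supremum as if there were one weight vector. That inequality holds under Assumption 1. With separate bounds, Theorem 20 there is false.

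To see this, let $x$ be uniform on $2n$ orthonormal vectors, $\phi_a(x)=x$, $q=n$, $k=2$, and take the loss $\max_a(h_a(x))_+$. Let $w^1_1,\dots,w^n_1$ be distinct basis vectors missing from the sample, and set the other weights to zero. The empirical risk is $0$ and the risk is $1/2$, while the claimed bound tends to zero.

We therefore compare results under Assumption 1. With separate bounds, ours hold with $B=\sqrt K\Lambda A$.

### 2.2 Related Loss Functions

A loss is a function $\ell(t,z)\ge0$ that is locally Lipschitz in $t\in\mathbb R^K$. Set $\ell_W(z)=\ell(h_W(x),z)$, $R(W)=P\ell_W$ and $\widehat R_D(W)=P_n\ell_W$. Convexity refers to $t$, and Lipschitz constants refer to $\|\cdot\|_\infty$.

This covers the losses of Anonymous (2026), which are $\mu$-Lipschitz functions of $(\max_s t^j_s)_{j\le q}$ and hence of $t$. Given a multi-class loss $\ell_b$, the Hamming and Matching surrogates are

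$$\ell_H(t,z)=\frac1q\sum_{j}\ell_b(t^j,y^j),\qquad \ell_M(t,z)=\max_{j}\ell_b(t^j,y^j).$$

Both are convex when $\ell_b$ is, as for cross-entropy and the multi-class hinge loss.

**Definition 3 (Slope).** The global slope (see Ambrosio et al., 2008) is

$$\kappa(t,z)=\sup_{u\ne t}\frac{(\ell(t,z)-\ell(u,z))_+}{\|t-u\|_\infty},\qquad \kappa_W(z)=\kappa(h_W(x),z).$$

It is finite because $\ell$ is nonnegative and locally Lipschitz.

**Proposition 4.** *If $\ell$ is $\mu$-Lipschitz, then $\kappa\le\mu$. If $\ell$ is convex, then $\kappa(t,z)$ is the least $\ell_1$ norm of a subgradient at $t$.*

### 2.3 Related Complexity Measures

For $\mathcal U\subseteq\mathcal W$, let $\hat{\mathfrak R}_D(\mathcal U)=\mathbb E_\epsilon\sup_{W\in\mathcal U}\frac1n\sum_i\epsilon_i\ell_W(z_i)$, where the $\epsilon_i$ are independent uniform signs. For $g\ge0$, let $\operatorname{Ent}_\nu(g)=\nu[g\log(g/\nu g)]\ge0$, with $0\log0=0$.

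**Definition 5 (Slope complexity).** For a probability measure $\nu$ on examples,

$$\mathcal S_\nu(W)^2=\Gamma\,\nu\kappa_W^2+\operatorname{Ent}_\nu(\kappa_W^2),\qquad
\Gamma=\begin{cases}\log(eK)&\text{if $\ell$ is convex},\\ \log(en)\log(eK)&\text{otherwise.}\end{cases}$$

The map $r\mapsto r(\Gamma+\log(G/r))$ increases on $(0,G]$. Therefore

$$\kappa_W^2\le G\ \text{ and }\ \nu\kappa_W^2\le r\le G\quad\Longrightarrow\quad \mathcal S_\nu(W)^2\le r\big(\Gamma+\log(G/r)\big).\tag{1}$$

## 3 Slope-Adaptive Bounds for MDC

We state the contraction inequality first and then the generalization bound. All proofs are in the Appendix.

**Lemma 6.** *Let Assumption 1 hold and fix $D$ and $\sigma>0$. Let $\mathcal U\subseteq\mathcal W$ be nonempty, with $\mathcal S_{P_n}(W)\le\sigma$ on $\mathcal U$. Then*

$$\hat{\mathfrak R}_D(\mathcal U)\le C_0B\sigma/\sqrt n .$$

*Moreover, for every $\eta>0$,*

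$$\log\mathbb E_\epsilon\exp\sup_{W\in\mathcal U}\Big(\eta\sum_i\epsilon_i\ell_W(z_i)-\eta^2\sum_i\ell_W(z_i)^2\Big)\le C_0\eta B\sigma\sqrt n .\tag{2}$$

**Remark 7.** Slopes are constrained only at points of $\mathcal U$, and the loss may be arbitrarily steep between them. The entropy term pays for a predictor's freedom to choose which examples have large slope.

**Theorem 8.** *Let Assumption 1 hold and fix $\eta>0$. With probability at least $1-\delta$, every $W\in\mathcal W$ satisfies*

$$|R(W)-\widehat R_D(W)|\le\frac{2C_0B}{\sqrt n}\big(\mathcal S_P(W)+\mathcal S_{P_n}(W)\big)+\eta\big(P\ell_W^2+P_n\ell_W^2\big)+\frac{2\tau}{\eta n}.$$

Under the loss assumptions of Anonymous (2026, Theorem 20), this takes the following form.

**Corollary 9.** *Suppose also that $\ell$ is $\mu$-Lipschitz and $\ell_W\le M$ on $\mathcal W$. Put $\sigma_W^2=\max\{P\kappa_W^2,P_n\kappa_W^2\}$. With probability at least $1-\delta$, every $W\in\mathcal W$ satisfies*

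$$|R(W)-\widehat R_D(W)|\le CB\sigma_W\sqrt{\frac{\Gamma+\log(\mu^2/\sigma_W^2)}n}+4M\sqrt{\frac\tau n}\le C\mu B\sqrt{\frac\Gamma n}+4M\sqrt{\frac\tau n}.$$

**Remark 10.** The population term $\mathcal S_P$ cannot be dropped from Theorem 8. Use the distribution and loss of Remark 2, with a single nonzero weight equal to $n^{-1/2}$ times the sum of $n$ unseen basis vectors. All empirical terms vanish and $P\ell_W^2=1/(2n)$, yet $R(W)=1/(2\sqrt n)$. For smooth losses, Corollary 13 gives a fully empirical bound.

## 4 A Matching Lower Bound for MDC

**Theorem 11.** *Let $\lambda_1,\dots,\lambda_N>0$ be distinct, and let $p_1,\dots,p_N>0$ have sum at most $1/4$. For any $q\ge1$ and $k\ge2$, there are a distribution, features, a convex loss and a finite set $\mathcal U\subset\mathcal W$, with $A=\Lambda=1$, such that:*

1. *For every $W\in\mathcal U$, the slope $\kappa_W$ equals $\lambda_r$ with probability $p_r$ and is zero otherwise, and $\ell_W\le\kappa_W$. In particular, $\mathcal S_P(W)$ has a common value $\mathcal S$ on $\mathcal U$.*
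2. *If $np_r\ge24\log(K/p_r)$ for all $r$, then*
$$\mathbb E\max_{W\in\mathcal U}|R(W)-\widehat R_D(W)|\ge c\,\mathcal S/\sqrt n .$$

**Remark 12.** The condition on $\sum_rp_r$ costs only a constant, since dividing every $p_r$ by four changes $\mathcal S$ by a bounded factor. In this construction $\mathcal S_{P_n}\to\mathcal S$ almost surely. With $\eta=1/(\mathcal S\sqrt n)$ and fixed $\delta$, the whole right side of Theorem 8 is therefore asymptotically $O(\mathcal S/\sqrt n)$, so both terms of Definition 5 are necessary.

Taking $N=1$ and $p_1=1/4$ shows that $\mu B\sqrt{\log(qk)/n}$ is the worst-case order for convex Lipschitz losses. For such losses, this answers the optimality question in the conclusion of Anonymous (2026).

## 5 Generalization Bounds for Different Losses

### 5.1 Hinge and Self-Bounding Losses

The Matching hinge loss $\max_j\max_{s\ne y^j}(1+t^j_s-t^j_{y^j})_+$ is convex and $2$-Lipschitz. Its slope vanishes wherever the loss does. Let $p$ be the larger of the empirical and population frequencies of margin violations. By (1), the complexity term in Theorem 8 is at most

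$$CB\sqrt{p\log(eqk/p)/n}.$$

The self-bounding Lipschitz condition of Reeve & Kabán (2020) implies $\kappa\le\lambda\ell^\theta$, with $\theta\in[0,1/2]$. Suppose $\ell_W\le M$ and let $r=\max\{R(W),\widehat R_D(W)\}$. Jensen's inequality and (1) bound the complexity term by

$$C\lambda Br^\theta\sqrt{(\Gamma+\log(M/r))/n}.$$

### 5.2 Smooth Losses

**Corollary 13.** *In the setting of Corollary 9, suppose that $\ell$ is convex and $\kappa(\cdot,z)$ is $\beta$-Lipschitz. Put*

$$\hat\sigma_W^2=\min\Big\{\mu^2,\ P_n\kappa_W^2+\frac{\beta^2B^2\log(en)\log(eK)+\mu^2\tau}{n}\Big\}.$$

*With probability at least $1-2\delta$, every $W\in\mathcal W$ satisfies*

$$|R(W)-\widehat R_D(W)|\le CB\hat\sigma_W\sqrt{\frac{\log(eK\mu/\hat\sigma_W)}n}+4M\sqrt{\frac\tau n}.$$

For the Hamming cross-entropy loss, $\kappa=\frac2q\sum_j(1-\pi_j)$, where $\pi_j$ is the softmax probability of the correct class in dimension $j$. The corollary applies with $\mu=2$ and $\beta=1$.

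### 5.3 Hamming Loss with One Constraint per Dimension

**Corollary 14.** *Replace the joint constraint by $\sum_s\|w^j_s\|^2\le\Lambda^2$ for each $j$. Let $\ell_b$ be convex, $\mu$-Lipschitz and at most $M$ on this class. With probability at least $1-\delta$, all its predictors satisfy, for the loss $\ell_H$,*

$$|R(W)-\widehat R_D(W)|\le C\mu B\sqrt{\log(ek)/n}+4M\sqrt{\tau/n}.$$

**Remark 15 (Comparison with Related Work).** The closest results are $\ell_\infty$ contraction inequalities, optimistic bounds, and chaining estimates for hypergraph sparsification. Appendix A.1 compares them with ours and credits the ideas used in the proof.

## 6 Conclusion

The generalization gap of a norm-bounded MDC predictor is controlled by the distribution of its slopes, and for convex losses we determined this dependence up to constants. We have not proved that the factor $\log(en)\log(eK)$ for nonconvex losses is optimal. Our proofs also require fixed feature maps, and learned features are left to future work.

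## References

- L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.
- Anonymous. Generalization analysis for multi-dimensional classification. Submission to ICLR 2027, 2026.
- A. Asadi, E. Abbe, S. Verdú. Chaining mutual information and tightening generalization bounds. *NeurIPS*, 2018.
- J.-Y. Audibert, O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. *JMLR*, 2007.
- T. Austin. Measure concentration and the weak Pinsker property. *Publ. Math. IHÉS*, 2018.
- P. Chou, T. Lookabaugh, R. Gray. Entropy-constrained vector quantization. *IEEE Trans. Acoust. Speech Signal Process.*, 1989.
- R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields*, 2020.
- D. Foster, A. Rakhlin. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468, 2019.
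- A. Jambulapati, Y. Liu, A. Sidford. Chaining, group leverage score overestimates, and fast spectral hypergraph sparsification. *STOC*, 2023.
- J. Lee. Spectral hypergraph sparsification via chaining. *STOC*, 2023. arXiv:2209.04539.
- Y. Lei, Ü. Dogan, D.-X. Zhou, M. Kloft. Data-dependent generalization bounds for multi-class classification. *IEEE Trans. Inf. Theory*, 2019.
- T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.
- C. Liu, Y. Zhang. Rank-independent spectral hypergraph sparsification via global-dictionary chaining. arXiv:2607.09074, 2026.
- H. Reeve, A. Kabán. Optimistic bounds for multi-output prediction. *ICML*, 2020. arXiv:2002.09769.
- N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. *NeurIPS*, 2010.
- M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*, 2nd ed. Springer, 2021.
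- Y.-F. Zhang, M.-L. Zhang. Tight and fast bounds for multi-label learning. *ICML*, 2025.

## A Appendix

### A.1 Comparison with Related Work

The table gives the factor multiplying $B/\sqrt n$ under Assumption 1. Fixed scale parameters inside logarithms are suppressed.

| Result | Loss | Factor |
|---|---|---|
| Anonymous (2026), Theorem 20 | Lipschitz | $\mu\log(nK)\log n$ |
| Lei et al. (2019), as stated | Lipschitz | $\mu\log^{3/2}(nK)$ |
| Implied by Lee (2023), Corollary 2.4 and Lemma 2.5 | Lipschitz | $\mu\log(nK)$ |
| Reeve & Kabán (2020), Proposition 1 | self-bounding, empirical risk $\le r$ | $\lambda r^\theta\log^{3/2}(nK)$ |
| This paper | general | $\sqrt{\log(en)\log(eK)\,\mathbb E\kappa^2+\operatorname{Ent}(\kappa^2)}$ |
| This paper | convex | $\sqrt{\log(eK)\,\mathbb E\kappa^2+\operatorname{Ent}(\kappa^2)}$ |

The inequalities of Foster & Rakhlin (2019) and Reeve & Kabán (2020) apply to arbitrary function classes, whereas we use the Hilbert structure. Srebro et al. (2010) and Zhang & Zhang (2025) obtain fast rates from smoothness.

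Lee (2023) and Jambulapati et al. (2023) prove localized bounds for sums of squared maximum norms, and Liu & Zhang (2026) remove the rank factor from the resulting sparsifier size. Since $\operatorname{Ent}_{P_n}(g)\le(\log n)P_ng$, Lemma 6 gives a single factor $\sqrt{\log(enK)}$ times the root mean square slope. We claim no novelty for its use in sparsification.

Several ingredients of our proof have precedents:

- Chaining with information quantities follows Audibert & Bousquet (2007) and Asadi et al. (2018).
- Each partition is an entropy-constrained quantizer in the sense of Chou et al. (1989).
- Austin (2018) and Eldan (2020) decompose measures into concentrated pieces at small entropy cost.
- Sharing one squared norm among all scales is the idea behind the ellipsoid theorem (Talagrand, 2021).
- The quadratic offset in (2) is in the spirit of Liang et al. (2015).

To our knowledge, the tail estimate in Lemma 16(b) and its use with slopes are new.

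### A.2 Outline of the Proofs

Section A.3 constructs the partitions. Section A.4 applies them to the random predictor that maximizes a signed sum of losses, and then symmetrizes. Section A.5 proves the lower bound, and Section A.6 proves the corollaries.

### A.3 Preliminaries

Let $w$ be a random vector with finitely many values in a Hilbert space. For a partition $\mathcal A_m$ of its support, we use the following notation:

- $H_m$ is the Shannon entropy of the cell containing $w$.
- $\mathbb E_m$ and $\operatorname{Var}_m$ are expectation and variance given that cell, and $c_m=\mathbb E_mw$.
- $w'_m$ is a conditionally independent copy of $w$ given that cell.

**Lemma 16.** *Suppose $\|w\|\le1/2$, and put $C_1=1700$. There are successively finer partitions $\mathcal A_0,\mathcal A_1,\dots$, with $\mathcal A_0$ trivial, satisfying the following.*

*(a) $\sum_m4^{-m}H_m\le22$.*

*(b) For $\|v\|\le1$, the variable $U(v)=\sum_{m\ge0}4^m\,\mathbb E[\langle v,w-w'_m\rangle^2\mid w]$ satisfies $\mathbb Ee^{U(v)/C_1}\le e$.*

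*(c) Let $|u|_*=\max_{a\le K}|\langle v_a,u\rangle|$ with $\|v_a\|\le1$, and let $J\ge1$. The variable $U_*=\sum_{m<J}4^m\,\mathbb E[\,|w-w'_m|_*^2\mid w]$ satisfies $\mathbb Ee^{U_*/C_1}\le(eK)^J$.*

**Proof sketch.** An optimal entropy-constrained partition has subgaussian cells, because a heavy tail could profitably be split off. We also arrange that each eigenspace of $\mathbb E\,w\otimes w$ contributes little except near one scale. At tail level $e^{-h}$, each eigenspace then matters for only $O(h)$ scales.

**Proof.** Work in the span of the support, projecting test vectors onto it. For $l\ge0$, let $\Pi_l$ be the spectral projection of $\mathbb E\,w\otimes w$ for the interval $(4^{-l-1},4^{-l}]$, and let $N_l$ be its rank. The trace is at most $1/4$, so $\sum_l\Pi_l=I$ and $\sum_lN_l4^{-l}\le1$. Define

$$T_m=\sum_l2^{\,m+(m-l)_+}\,\Pi_l .$$

For $m\ge1$, choose $\mathcal A_m$ among the refinements of $\mathcal A_{m-1}$ to minimize

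$$\mathbb E\|T_m(w-c_m)\|^2+H_m .$$

**Step 1: The cells are subgaussian.** Fix a cell of $\mathcal A_m$, a unit vector $v$ and $t>0$. Put $Y=\langle v,T_m(w-c_m)\rangle$, and let $p$ be the conditional probability that $Y\ge t$. We claim that $p\le e^{1-t^2}$.

For $m=0$ this follows from $|Y|\le1$. Let $m\ge1$ and $p>0$. Since $Y$ is centered, $p<1$, so we can split the cell along $\{Y\ge t\}$. Per unit mass of the cell, the quadratic term falls by at least $pt^2$. The entropy rises by

$$-p\log p-(1-p)\log(1-p)\le p\log(e/p).$$

Minimality gives $t^2\le\log(e/p)$, which is the claim.

Thus, on each cell, $Y^2$ is stochastically dominated by $\log(2e)$ plus a standard exponential variable. It follows that

$$\mathbb E_mY^2\le3,\qquad \mathbb E_me^{Y^2/2}\le5.\tag{3}$$

Put $X_m=2^m(w-c_m)$. Since $\|T_m^{-1}\|\le2^{-m}$, every $\|v\|\le1$ satisfies

$$\mathbb E_m\langle v,X_m\rangle^2\le3\|v\|^2,\qquad\mathbb E_me^{\langle v,X_m\rangle^2/2}\le5.\tag{4}$$

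We also have

$$\mathbb E\langle\Pi_lv,X_m\rangle^2\le3\cdot4^{-|m-l|}\|\Pi_lv\|^2.\tag{5}$$

For $l\le m$, this is (3) and the definition of $T_m$. For $l>m$, the left side is at most $4^m\,\mathbb E\langle\Pi_lv,w\rangle^2\le4^{m-l}\|\Pi_lv\|^2$.

By (4), $\mathbb E\|w-c_m\|^2\to0$. There are finitely many partitions, so $c_m=w$ for large $m$.

**Step 2: Proof of (a).** Comparing $\mathcal A_m$ with the candidate $\mathcal A_{m-1}$ gives

$$H_m-H_{m-1}\le\mathbb E\|T_m(c_m-c_{m-1})\|^2.$$

On blocks $l\ge m$ we have $T_m=2^mI$. On a block $l<m$ we have $T_m=4T_{m-1}$, so by Jensen's inequality and (3) that block contributes at most $16\,\mathbb E\|T_{m-1}\Pi_l(w-c_{m-1})\|^2\le48N_l$. Orthogonality of martingale increments now gives

$$\sum_{m\ge1}4^{-m}(H_m-H_{m-1})\le\sum_{m\ge1}\mathbb E\|c_m-c_{m-1}\|^2+16\sum_lN_l4^{-l}\le\tfrac14+16 .$$

Since $H_0=0$, the sum in (a) is $4/3$ times the left side, and so is at most $22$.

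**Step 3: Proof of (b).** Let $\Delta_m=\mathbb E_{m+1}X_m=2^m(c_{m+1}-c_m)$. By Jensen's inequality, (4) and (5) also hold for $\Delta_m$. As $\Delta_m$ is determined by the cell of $\mathcal A_{m+1}$, successive conditioning gives

$$\mathbb E\exp\Big(\tfrac12\sum_{m\in I}\langle u,\Delta_m\rangle^2\Big)\le5^{|I|}\tag{6}$$

for every unit vector $u$ and finite interval $I$.

We have $X_m=\sum_{r\ge m}2^{m-r}\Delta_r$. Young's convolution inequality therefore yields

$$U(v)=\sum_m\big(\langle v,X_m\rangle^2+\mathbb E_m\langle v,X_m\rangle^2\big)\le4V+\widetilde V,$$

where $V=\sum_m\langle v,\Delta_m\rangle^2$ and $\widetilde V=\sum_m\mathbb E_m\langle v,X_m\rangle^2$.

Fix an integer $h\ge1$. Divide the nonnegative integers into windows $I_b=[bh,(b+1)h)$, with $I_{-1}=\emptyset$, and put

$$v_b=\sum_{l\in I_{b-1}\cup I_b\cup I_{b+1}}\Pi_lv,\qquad\text{so that}\qquad\sum_{b\ge0}\|v_b\|^2\le3 .$$

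Define $V'$ and $\widetilde V'$ by replacing $v$ with $v_b$ in each term $m\in I_b$. Define $V''$ and $\widetilde V''$ in the same way with $v-v_b$. Then $V\le2V'+2V''$ and $\widetilde V\le2\widetilde V'+2\widetilde V''$.

*Nearby blocks.* By (4), $\widetilde V'\le9h$. Apply (6) to each nonzero $v_b$ after normalizing it. Convexity of the exponential, with weights $\|v_b\|^2/3$ and any remaining weight on zero, gives $\mathbb Ee^{V'/6}\le5^h$. Hence $\Pr(V'\ge18h)\le5^he^{-3h}\le e^{-h}$.

*Distant blocks.* For $m\in I_b$, the vector $v-v_b$ involves only blocks with $|l-m|>h$. By (5) and the Minkowski and Cauchy–Schwarz inequalities,

$$\mathbb E\langle v-v_b,X_m\rangle^2\le3\Big(\sum_{l:|l-m|>h}2^{-|l-m|}\|\Pi_lv\|\Big)^2\le3\cdot2^{1-h}\sum_{l:|l-m|>h}2^{-|l-m|}\|\Pi_lv\|^2 .$$

Summing over $m$ gives $\mathbb EV''\le\mathbb E\widetilde V''\le12\cdot4^{-h}$. So each of $V''$ and $\widetilde V''$ reaches $12$ with probability at most $4^{-h}$.

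Outside these three events, $U(v)<4(36h+24)+18h+24\le282h$. Thus $\Pr(U(v)\ge282h)\le3e^{-h}$ for every integer $h\ge0$, and

$$\mathbb Ee^{U(v)/564}\le\sum_{h\ge0}3e^{-h}e^{(h+1)/2}<e^3 .$$

Jensen's inequality gives (b).

**Step 4: Proof of (c).** By (4), $\mathbb E_me^{|X_m|_*^2/2}\le5K$, and so $\mathbb E_m|X_m|_*^2\le2\log(5K)$. Put $\Delta^*_m=\Delta_m$ for $m<J-1$, and $\Delta^*_{J-1}=X_{J-1}$. Then $X_m=\sum_{m\le r<J}2^{m-r}\Delta_r^*$ for $m<J$. As in Step 3,

$$U_*\le2\sum_{m<J}\big(|X_m|_*^2+\mathbb E_m|X_m|_*^2\big)\le8\sum_{m<J}|\Delta^*_m|_*^2+4J\log(5K).$$

Successive conditioning gives $\mathbb E\exp(\frac12\sum_{m<J}|\Delta_m^*|_*^2)\le(5K)^J$. Therefore $\mathbb Ee^{U_*/16}\le(5K)^{5J/4}\le(eK)^{5J/2}$, and Jensen's inequality gives (c). ∎

### A.4 Slope-Adaptive Bounds for MDC

#### A.4.1 Proof of Proposition 4

The first claim is immediate. For convex $\ell$, every subgradient $g$ at $t$ satisfies $\ell(t)-\ell(u)\le\|g\|_1\|t-u\|_\infty$, so $\kappa(t)\le\|g\|_1$. Conversely, $t$ minimizes $u\mapsto\ell(u)+\kappa(t)\|u-t\|_\infty$. The subdifferential sum rule then gives a subgradient with $\|g\|_1\le\kappa(t)$. ∎

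#### A.4.2 Proof of Lemma 6

There are finitely many sign vectors, so by choosing near-maximizers we may assume $\mathcal U$ finite. Let $\epsilon$ have any law $Q$ on $\{\pm1\}^n$, with relative entropy $\mathrm{KL}$ from the uniform law. Let $W=W(\epsilon)\in\mathcal U$ be any function of $\epsilon$. Write $L_i=\ell_W(z_i)$ and $\kappa_i=\kappa_W(z_i)$. We will show, with expectations under $Q$, that

$$\mathbb E\langle\epsilon,L\rangle\le C_0B\sigma\sqrt n+2\sqrt{\mathrm{KL}\cdot\mathbb E\|L\|^2}.\tag{7}$$

Apply Lemma 16 to $w=W/(2\Lambda)$. Score $a$ of example $i$ equals $2B\langle v_{ia},w\rangle$ for a fixed vector with $\|v_{ia}\|\le1$. Put $J=\max\{1,\lceil\log_4n\rceil\}\le\log(en)$.

**Step 1: Conditional variances.** Let $L'_{i,m}$ be the loss on $z_i$ of the predictor $2\Lambda w'_m$. By exchangeability,

$$\mathbb E\operatorname{Var}_m(L_i)=\mathbb E(L_i-L'_{i,m})_+^2 .$$

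For a general loss, $(L_i-L'_{i,m})_+\le2B\kappa_i\max_a|\langle v_{ia},w-w'_m\rangle|$. In this case let $U_i$ be the variable $U_*$ for the vectors $(v_{ia})_a$.

For a convex loss, take the subgradient given by Proposition 4 and normalize its absolute values to a probability vector $\pi_i(w)$. If the subgradient is zero, take any probability vector. Then

$$(L_i-L'_{i,m})_+^2\le4B^2\kappa_i^2\sum_a\pi_{ia}(w)\langle v_{ia},w-w'_m\rangle^2 .$$

The weights $\pi_{ia}(w)$ do not depend on $m$, so we can sum over $m$ before maximizing over $a$. In this case let $U_i=\max_aU(v_{ia})$.

In both cases, Lemma 16 gives

$$\sum_{m<J}4^m\,\mathbb E\operatorname{Var}_m(L_i)\le4B^2\,\mathbb E[\kappa_i^2U_i],\qquad\mathbb Ee^{U_i/C_1}\le e^\Gamma.\tag{8}$$

**Step 2: The entropy term.** For $g\ge0$, $\alpha>0$ and real $u$, Young's inequality gives $gu\le g\log(g/\alpha)+\alpha e^u$. Take $g=\kappa_i^2$, $u=U_i/C_1-\Gamma$ and $\alpha=\sigma^2/\Gamma$.

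Every $W\in\mathcal U$ has $P_n\kappa_W^2\le\alpha$, so $\frac1n\sum_i\kappa_i^2\log(\kappa_i^2/\alpha)\le\operatorname{Ent}_{P_n}(\kappa_W^2)$. Averaging over $i$ and using (8),

$$\frac1{C_1n}\sum_i\mathbb E[\kappa_i^2U_i]\le\mathbb E\,\mathcal S_{P_n}(W)^2+\alpha\le2\sigma^2 .$$

Consequently

$$\sum_{m<J}4^m\sum_i\mathbb E\operatorname{Var}_m(L_i)\le8C_1B^2n\sigma^2.\tag{9}$$

**Step 3: Chaining.** For this step, redefine $\mathbb E_J$ as conditioning on $w$, and set $H_J=n$. Since $4^{-J}n\le1$, Lemma 16(a) gives $\sum_{m\le J}4^{-m}H_m\le23$.

A law on $\{\pm1\}^n$ with mean $u$ has relative entropy at least $\|u\|^2-\sum_i\log\cosh u_i\ge\|u\|^2/2$ from the uniform law. For $m<J$, the conditional laws of $\epsilon$ given the cell have average relative entropy $\mathrm{KL}+H_m$. Hence

$$\mathbb E\|\mathbb E_m\epsilon\|^2\le2(\mathrm{KL}+H_m).$$

This also holds for $m=J$, since $\|\epsilon\|^2=n$.

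Let $m_0$ be the largest $m\le J$ with $H_m\le\mathrm{KL}$, which exists because $H_0=0$. Telescoping and Cauchy–Schwarz give

$$\begin{aligned}
\mathbb E\langle\epsilon,L\rangle&=\mathbb E\langle\mathbb E_{m_0}\epsilon,\mathbb E_{m_0}L\rangle+\sum_{m_0<m\le J}\mathbb E\langle\mathbb E_m\epsilon,\ \mathbb E_mL-\mathbb E_{m-1}L\rangle\\
&\le2\sqrt{\mathrm{KL}\cdot\mathbb E\|L\|^2}+2\sum_{m=1}^J\Big(H_m\sum_i\mathbb E\operatorname{Var}_{m-1}(L_i)\Big)^{1/2}.
\end{aligned}$$

By Cauchy–Schwarz in $m$ and (9), the last term is at most $2\sqrt{92}\sqrt{8C_1}\,B\sigma\sqrt n$. This proves (7) with $C_0=20\sqrt{8C_1}$.

**Step 4: Conclusion.** Taking $Q$ uniform and $W(\epsilon)$ a maximizer of $\sum_i\epsilon_i\ell_W(z_i)$ proves the first claim.

For (2), let $F(\epsilon)$ be the supremum appearing there, let $W(\epsilon)$ attain it, and take $Q\propto e^F$. By (7),

$$\log\mathbb E_\epsilon e^F=\mathbb E_QF-\mathrm{KL}\le C_0\eta B\sigma\sqrt n-\Big(\eta\sqrt{\mathbb E_Q\|L\|^2}-\sqrt{\mathrm{KL}}\Big)^2 .\qquad∎$$

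#### A.4.3 Proof of Theorem 8

Define

$$\Phi_\nu(W)=2C_0B\sqrt n\,\mathcal S_\nu(W)+\eta n\,\nu\ell_W^2,\qquad Y_D(\epsilon)=\sup_W\Big(\sum_i\epsilon_i\ell_W(z_i)-\Phi_{P_n}(W)\Big).$$

Divide $\mathcal W$ into the sets where $r-1\le C_0\eta B\sqrt n\,\mathcal S_{P_n}(W)<r$, for $r=1,2,\dots$. Applying (2) to each nonempty set gives

$$\mathbb E_\epsilon e^{\eta Y_D}\le\sum_{r\ge1}e^{r-2(r-1)}<5.\tag{10}$$

Let $D'$ be an independent sample with empirical measure $P'_n$. The identity

$$\mathcal S_\nu(W)^2=\inf_{\alpha>0}\nu\big[\Gamma\kappa_W^2+\kappa_W^2\log(\kappa_W^2/\alpha)-\kappa_W^2+\alpha\big]$$

shows that $\mathbb E\,\mathcal S_{P'_n}(W)^2\le\mathcal S_P(W)^2$. Therefore $\mathbb E\,\Phi_{P'_n}(W)\le\Phi_P(W)$.

Let $Z_\pm=\sup_W\big(\pm n(R(W)-\widehat R_D(W))-\Phi_P(W)-\Phi_{P_n}(W)\big)$. Apply Jensen's inequality over $D'$, and then swap each pair $(z_i,z'_i)$ according to $\epsilon_i$. The penalties depend on the swap, so we first replace them by a symmetric quantity.

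To do this with the stated constants, apply the argument of Lemma 6 and (10) directly to the swapped samples, as follows. Fix the $2n$ points $z_i^{+},z_i^{-}$, and let $D=(z_i^{-\epsilon_i})_i$ and $D'=(z_i^{\epsilon_i})_i$. Then

$$n(P'_n-P_n)\ell_W=\sum_i\epsilon_iL_i,\qquad L_i=\ell_W(z_i^+)-\ell_W(z_i^-).$$

Since the loss is nonnegative, $\|L\|^2\le n(P_n+P_n')\ell_W^2$.

Suppose that, $Q$-almost surely, $W(\epsilon)$ satisfies $\mathcal S_{P_n}(W)+\mathcal S_{P'_n}(W)\le\sigma$. Step 1 of A.4.2 applies to each of the $2n$ fixed points, with the same $J$. In Step 2, sum Young's inequality over all $2n$ points, now with $\alpha=\sigma^2/(2\Gamma)$ and in its full form $gu\le g\log(g/\alpha)-g+\alpha e^u$. For each $\epsilon$, group the points into $D$ and $D'$. Each group has mean squared slope at most $2\alpha<e\alpha$, so its average of $g\log(g/\alpha)-g$ is at most its entropy. Hence

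$$\frac1{C_1n}\sum_{i,\pm}\mathbb E[(\kappa_i^\pm)^2U_i^\pm]\le\mathbb E\big[\mathcal S_{P_n}^2+\mathcal S_{P'_n}^2\big]+2\alpha\le2\sigma^2 .$$

The variance of a difference is at most twice the sum of the variances. So (9) holds for the present $L$ with its right side doubled, and Step 3 gives (7) with $\sqrt2C_0$ in place of $C_0$.

For $r\ge1$, let $F_r(\epsilon)$ be the supremum of $\eta\langle\epsilon,L\rangle-\eta^2\|L\|^2$ over those $W$ with

$$r-1\le\sqrt2\,C_0\eta B\sqrt n\,\big(\mathcal S_{P_n}(W)+\mathcal S_{P'_n}(W)\big)<r .$$

Put $F_r(\epsilon)=-\infty$ if there are none. Step 4, with $Q\propto e^{F_r}$ and near-maximizers, gives $\mathbb E_\epsilon e^{F_r}\le e^r$. Thus the variable

$$Z'=\sup_W\big(n(P'_n-P_n)\ell_W-\Phi_{P'_n}(W)-\Phi_{P_n}(W)\big)$$

satisfies

$$\mathbb Ee^{\eta Z'}\le\sum_{r\ge1}e^{r-\sqrt2(r-1)}<9 .$$

Here we used that $(D,D')$ is a pair of independent samples when the $2n$ points are i.i.d.

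Finally, $Z_+\le\mathbb E[Z'\mid D]$, so Jensen's inequality gives $\mathbb Ee^{\eta Z_+/2}\le3$. Exchanging $D$ and $D'$ gives the same bound for $Z_-$. With $Z=\max\{Z_+,Z_-\}$,

$$\mathbb Ee^{\eta Z/2}\le10.\tag{11}$$

By Markov's inequality, $Z\le2\tau/\eta$ with probability at least $1-\delta$. ∎

### A.5 Proof of Theorem 11

We use Sudakov minoration for Bernoulli processes (Talagrand, 2021, Section 6.4). It states that if $u_1,\dots,u_T\in[-1,1]^n$ have pairwise Euclidean distances at least $\rho$, then

$$\mathbb E_\epsilon\max_{b\le T}\langle\epsilon,u_b\rangle\ge c\min\{\rho\sqrt{\log T},\rho^2\}.\tag{12}$$

**Construction.** Put $\bar g=\sum_rp_r\lambda_r^2$, $d_r=1+\lfloor\lambda_r^2/(4\bar g)\rfloor$ and $T_r=Kd_r$. Then $\sum_r2p_rd_r\le1$ and $2\le T_r\le K/p_r$.

An input is a triple $(r,I,\xi)$. Each pair $(r,I)$ with $I\in[d_r]$ has probability $2p_r$, and $\xi$ is independently uniform on $\{0,1\}^K$. The remaining probability goes to an input with zero features and zero loss. Labels are constant. With orthonormal vectors $e_{r,I}$, set

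$$\phi_a(r,I,\xi)=\xi_ae_{r,I},\qquad\ell(t,z)=\lambda_r\max_a(t_a)_+ .$$

This is a convex Matching surrogate with instance weights.

Let $b_r$ be proportional to $\lambda_r\sqrt{p_r\log T_r}$, with $\sum_rb_r^2=1$. A member of $\mathcal U$ chooses $(I_r,a_r)\in[d_r]\times[K]$ for each $r$, and sets $w_a=\sum_{r:a_r=a}b_re_{r,I_r}$. Its joint norm is one.

Let $E_{r,I,a}$ be the event that the input has pair $(r,I)$ and $\xi_a=1$. This event has probability $p_r$, and

$$\ell_W=\sum_r\lambda_rb_r\mathbf 1_{E_{r,I_r,a_r}},\qquad\kappa_W=\sum_r\lambda_r\mathbf 1_{E_{r,I_r,a_r}} .$$

This proves part 1.

**Lower bound.** Fix $r$. Any two of the $T_r$ events $E_{r,I,a}$ have a symmetric difference of probability at least $p_r$. By Chernoff's bound, all these differences contain at least $np_r/2$ sample points, except with probability at most $\frac12T_r^2e^{-np_r/8}\le\frac14$.

Expected Rademacher maxima are nonnegative, so (12) gives

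$$\mathbb E\max_{I,a}\sum_i\epsilon_i\mathbf 1_{E_{r,I,a}}(z_i)\ge c\sqrt{np_r\log T_r}.$$

The choices for different $r$ are made separately. Hence

$$\mathbb E\,\hat{\mathfrak R}_D(\mathcal U)\ge\frac c{\sqrt n}\Big(\sum_rp_r\lambda_r^2\log T_r\Big)^{1/2}\ge\frac{c\,\mathcal S}{\sqrt{5n}} .$$

The last step uses $\mathcal S^2=\sum_rp_r\lambda_r^2\log(eK\lambda_r^2/\bar g)$ and $eK\lambda_r^2/\bar g\le4eT_r\le T_r^5$.

All members of $\mathcal U$ have the same risk, so subtracting it from the losses leaves the Rademacher complexity unchanged. With an independent sample $(z_i')$, Jensen's inequality and symmetry give

$$\mathbb E\,\hat{\mathfrak R}_D(\mathcal U)\le\mathbb E\max_{\mathcal U}\frac1n\sum_i\epsilon_i\big(\ell_W(z_i)-\ell_W(z_i')\big)\le2\,\mathbb E\max_{\mathcal U}|R(W)-\widehat R_D(W)| .\qquad∎$$

### A.6 Proofs of the Corollaries

**Corollary 9.** Take $\eta=\sqrt{\tau/n}/M$ in Theorem 8. Apply (1) with $G=\mu^2$ and $r=\sigma_W^2$. The second inequality is the monotonicity used in (1). ∎

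**Corollary 13.** Regard $\kappa^2$ as a loss. It is at most $\mu^2$. Its slope is at most $2\beta\kappa$, because $\kappa(t)^2-\kappa(u)^2\le2\kappa(t)(\kappa(t)-\kappa(u))$. Apply Theorem 8 to this loss with $\eta=1/(4\mu^2)$.

Put $r=P\kappa_W^2$, $\hat r=P_n\kappa_W^2$ and $\Gamma'=\log(en)\log(eK)$. If $r\ge\max\{\hat r,\mu^2/n\}$, then (1) bounds both squared slope complexities by $8\beta^2r\Gamma'$. Therefore

$$r\le\hat r+C\beta B\sqrt{r\Gamma'/n}+r/2+8\mu^2\tau/n .$$

Solving for $r$, and using $r\le\mu^2$, gives $\sigma_W^2\le C\hat\sigma_W^2$. This bound is immediate when $r<\max\{\hat r,\mu^2/n\}$. Substitute it into Corollary 9, using the monotonicity in (1) and a union bound. ∎

**Corollary 14.** Each dimension satisfies Assumption 1 with $k$ scores. Let $Z_j$ be its variable in (11), with $\eta=\sqrt{\tau/n}/M$. Convexity of the exponential gives $\mathbb E\exp(\frac\eta{2q}\sum_jZ_j)\le10$. So $\frac1q\sum_jZ_j\le2\tau/\eta$ with probability at least $1-\delta$. Averaging the $q$ inequalities that define the $Z_j$, and using $\mathcal S_\nu\le\mu\sqrt{\log(ek)}$ in each, proves the claim. ∎
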